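# Optimal Fixed Preconditioners for CGNE-Iterations in Hilbert Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conjugate gradient method for the normal equations (CGNE) with a fixed preconditioner, stopped by the discrepancy principle at noise level $\delta$. The operator is assumed to satisfy $\|Tx\|\sim\|x\|_{-a}$ in a Hilbert scale, and the solution to have finite smoothness in that scale. We show that a staircase function of the scale operator gives the optimal convergence rate after $O(\delta^{-\eta})$ iterations, where $\eta>0$ can be made arbitrarily small. If the scale also reproduces $T^*T$ up to terms of lower order, $\exp(O(\sqrt{\log(1/\delta)}))$ iterations suffice. For scales whose eigenvalues grow like a power, we prove matching worst-case lower bounds for all fixed preconditioners that retain the optimal rate. The best exponent $\eta$ compatible with a large error constant $F$ is of order $\log\log F/\log F$, and the order $\sqrt{\log(1/\delta)}$ cannot be improved. All results refer to exact arithmetic.

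## 1 Introduction

The subject of this paper is the iterative solution of an ill-posed linear equation

$$Tx=y \tag{1}$$

with a bounded operator $T:\mathcal X\to\mathcal Y$ between real Hilbert spaces. We suppose that (1) has a solution $x^\dagger$ and that $y$ is known only through data $y^\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{2}$$

A standard approach is to run CGNE and to stop at the first index $k=k_*$ for which

$$\|y^\delta-Tx_k^\delta\|\le\tau\delta, \tag{3}$$

where $\tau>1$ is fixed. Nemirovskii [14] proved that this gives optimal convergence rates; see also [6, 8]. Since each step applies $T$ and $T^*$ once, $k_*$ measures the work.

Egger [4], building on [3, 5], proposed to reduce $k_*$ by preconditioning with a power $L^{-2s}$ of the generator of a Hilbert scale. A negative $s$ lowers the degree of ill-posedness. If $T$ smooths by $a$ orders, the restriction $s\ge-a/2$ allows this degree to be halved at most, and the bound obtained for $k_*$ remains a power of $1/\delta$ with exponent bounded away from zero. This leaves a basic question: *how few steps can a fixed preconditioner achieve without losing the optimal rate?* By fixed we mean independent of $\delta$, of the data and of the iteration index.

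We answer this question for operators with

$$\|Tx\|\sim\|x\|_{-a} \tag{4}$$

and solutions $x^\dagger\in\mathcal X_u$, $u>0$, for which the optimal rate is $\delta^{u/(a+u)}$.

1. For every $\eta>0$ there is a bounded function of $L$ with which preconditioned CGNE attains the optimal rate in $O(\delta^{-\eta})$ steps.
2. If in addition $L^aT^*TL^a$ differs from the identity by a smoothing operator, then $\exp(O(\sqrt{\log(1/\delta)}))$ steps suffice. For $u\le a$, the preconditioner can be chosen arbitrarily close to the identity.
3. If the eigenvalues of $L$ grow like a power, both results are optimal in the worst case, up to constant factors in the exponents, among all fixed preconditioners that retain the optimal rate. These may be unbounded and need not commute with $L$. In the first case, the best exponent compatible with a large error constant $F$ is of order $\log\log F/\log F$.

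Our preconditioners do not lower the degree of ill-posedness. They move the singular values by bounded factors so that the spectrum splits into clusters, and the conjugate gradient method profits from the gaps.

That gaps help CG is classical [1]. Hanke, Nagy and Plemmons [9] form a single cluster from the singular values above a noise-dependent threshold. The product polynomial of Lemma 3 is the one behind the multiscale gradient method of Kelner et al. [12]. Their upper and lower bounds match up to powers of a logarithm for a fixed number of clusters. Here the number of clusters grows and these logarithms are the whole effect, so sharper estimates are needed. Other recent work optimizes the condition number within a family of preconditioners [10], or bounds the cost of general matrix-vector algorithms in terms of condition numbers [2]. To our knowledge, [4] contains the best previous bounds for the question above.

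Two restrictions should be noted. We need both inequalities in (4), whereas the convergence theory of [4] needs only the upper one. Moreover, preconditioners that vary with a regularization parameter can be faster than any fixed one (Remark 5).

Section 2 collects the assumptions and known facts. The staircase preconditioner is analyzed in Section 3, and the lower bounds are proved in Section 4. Section 5 verifies the assumptions for two model problems.

## 2 On Hilbert scales and conjugate gradients with a fixed preconditioner

### 2.1 Hilbert scales and link conditions

Let $L\ge I$ be a selfadjoint operator in $\mathcal X$, and let $(\mathcal X_s)$ be the Hilbert scale with norms $\|x\|_s=\|L^sx\|$; cf. [6, 13]. We fix constants $a>0$, $\gamma>1$, $0<\kappa\le a$ and $\beta>0$.

**Assumption 1**

*(L1) $\gamma^{-1}\|x\|_{-a}\le\|Tx\|\le\gamma\|x\|_{-a}$ for all $x\in\mathcal X$.*

Under (L1) we have $T=WL^{-a}$ with $\gamma^{-2}I\le W^*W\le\gamma^2I$, and $\mathcal R(T^*)=\mathcal X_a$. For some results we also require:

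*(L2) The operator $K=W^*W-I$ satisfies $\|Kx\|_\kappa\le\beta\|x\|$ for all $x\in\mathcal X$.*

We write $\mathcal T_1$ for the set of operators satisfying (L1), and $\mathcal T_2$ for the set satisfying both conditions.

**Lemma 1** *If $T\in\mathcal T_2$ and $c_1=\beta\gamma^2$, then*

$$(I+c_1L^{-\kappa})^{-1}\le W^*W\le I+c_1L^{-\kappa}.$$

PROOF. Let $S$ be bounded and selfadjoint with $\|L^\kappa S\|\le c_1$. Taking adjoints gives $S^2\le c_1^2L^{-2\kappa}$. The square root is operator monotone, so $S\le|S|\le c_1L^{-\kappa}$. Apply this to $K$ and to $(W^*W)^{-1}-I=-K(W^*W)^{-1}$. □

### 2.2 Regularization by preconditioned CGNE

**Definition 1** *A preconditioner is a symmetric operator $M$ in $\mathcal X$ whose domain contains $\mathcal X_a$ and which satisfies $\langle Mx,x\rangle>0$ for $x\ne0$.*

The condition on the domain is what the following iteration needs in order to be defined for all data. By the closed graph theorem, $ML^{-a}$ is then bounded. For $M=L^{-2s}$ the condition amounts to $s\ge-a/2$, and the iteration is the method of [4].

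**Algorithm 1** Set $x_0^\delta=0$, $d_0=y^\delta$, $w_0=T^*d_0$ and $p_1=Mw_0$. Until (3) holds, compute for $k=1,2,\dots$

$$\begin{aligned}
\alpha_k&=\langle Mw_{k-1},w_{k-1}\rangle/\|Tp_k\|^2, & x_k^\delta&=x_{k-1}^\delta+\alpha_kp_k,\\
d_k&=d_{k-1}-\alpha_kTp_k, & w_k&=T^*d_k,\\
p_{k+1}&=Mw_k+\frac{\langle Mw_k,w_k\rangle}{\langle Mw_{k-1},w_{k-1}\rangle}\,p_k.
\end{aligned}$$

The iterates have the usual minimal residual property

$$\|y^\delta-Tx_k^\delta\|=\min\{\|r(TMT^*)y^\delta\|:\deg r\le k,\ r(0)=1\}. \tag{5}$$

If $M$ is bounded, then $x_k^\delta=M^{1/2}\xi_k^\delta$, where $\xi_k^\delta$ are the CGNE iterates for $B=TM^{1/2}$. We use one special case of Nemirovskii's theorem.

**Theorem 1** *([14]; [6, Theorem 7.12] with $\mu=1/2$) Let $B$ be bounded, $\bar\xi=B^*v$ with $\|v\|\le\varrho$, and $\|y^\delta-B\bar\xi\|\le\delta$. If CGNE for $B$ is started at zero and stopped by the discrepancy principle with $\tau>1$, then*

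$$\|\xi_{k_*}^\delta-\bar\xi\|\le c(\tau)\sqrt{\varrho\delta}.$$

The constant does not depend on $B$. Indeed, the estimate is invariant under rescaling of $B$, and a sequence of normalized operators with unbounded constants would contradict the theorem for their direct sum.

**Definition 2** *Let $u>0$ and $\mathcal T\subset\mathcal T_1$. A preconditioner $M$ has error constant $F$ on $\mathcal T$ if*

$$\|x_{k_*}^\delta-x^\dagger\|\le F\rho^{\frac a{a+u}}\delta^{\frac u{a+u}} \tag{6}$$

*for all $T\in\mathcal T$, $\rho,\delta>0$, $\|x^\dagger\|_u\le\rho$ and $\|y^\delta-Tx^\dagger\|\le\delta$. The supremum of $k_*$ over these problems, with $\rho=1$ and $\delta$ given, is denoted by $k_M(\delta;\mathcal T)$.*

**Remark 1** Suppose that the eigenvalues of $L$ grow like $n^{1/d}$. For $M=L^{-2s}$ and $0<u\le a+2s$, the estimate of [4, Theorem 5 and Remark 6] under (L1) reads

$$k_*=O(\delta^{-f(s)}),\qquad f(s)=\frac{d(a+s)}{(a+u)(a+s+d)}.$$

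On the admissible range $s\ge-a/2$, we have $f(s)\ge ad/((a+u)(a+2d))$.

## 3 Convergence analysis of CGNE with a staircase preconditioner

Throughout this section, let $s\ge0$, $0<u\le a+2s$, $Q>1$ and $b=2(a+s)$. No compactness is assumed. Define

$$\phi(t)=Q^{-j}\quad\text{for }Q^{-j-1}<t\le Q^{-j},\qquad j=0,1,\dots,$$

and

$$H=\phi(L^{-b}),\qquad M=L^{2a}H. \tag{7}$$

Since $t\le\phi(t)\le Qt$, we have $L^{-2s}\le M\le QL^{-2s}$. In particular, $I\le M\le QI$ for $s=0$. If $L$ is diagonalized by a fast transform, applying $M$ costs the same as applying a power of $L$.

The preconditioned operator is $B=TM^{1/2}=WH^{1/2}$. We first locate its spectrum.

**Lemma 2** *The spectrum of $BB^*$ is contained in $\{0\}\cup\bigcup_{j\ge0}[\underline t_j,\overline t_j]$, where*

*(a) $\underline t_j=\gamma^{-2}Q^{-j}$ and $\overline t_j=\gamma^2Q^{-j}$ if $T\in\mathcal T_1$;*

*(b) $\underline t_j=Q^{-j}/(1+\omega_j)$ and $\overline t_j=Q^{-j}(1+\omega_j)$, with $\omega_j=c_1Q^{-j\kappa/b}$, if $T\in\mathcal T_2$.*

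PROOF. Let $x_j$ be the component of $x$ in the eigenspace of $H$ for $Q^{-j}$. On this eigenspace, $L^{-\kappa}\le Q^{-j\kappa/b}$. Hence (L1), respectively Lemma 1, gives

$$\sum_j\underline t_j\|x_j\|^2\le\|Bx\|^2\le\sum_j\overline t_j\|x_j\|^2.$$

Both sequences decrease to zero; in case (b) we use $\kappa<b$. If $0<\lambda\le\overline t_0$ lies in none of the intervals, then $\overline t_j<\lambda<\underline t_{j-1}$ for some $j\ge1$. Write $x=x_++x_-$ with $x_+=\sum_{i<j}x_i$. The mixed terms cancel in

$$\langle(B^*B-\lambda)x,x_+-x_-\rangle\ge(\underline t_{j-1}-\lambda)\|x_+\|^2+(\lambda-\overline t_j)\|x_-\|^2.$$

Thus the selfadjoint operator $B^*B-\lambda$ is bounded below, and therefore invertible. Finally, $\|B^*B\|\le\overline t_0$, and $B^*B$ and $BB^*$ have the same nonzero spectrum. □

Put $P_j=-\log(1-\underline t_j/\overline t_j)>0$.

**Lemma 3** *Let $k_0,\dots,k_m$ be positive integers with*

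$$P_ik_i\ge2\sum_{i<j\le m}k_j\log(\overline t_i/\overline t_j),\qquad0\le i<m. \tag{8}$$

*Then $r(\lambda)=\prod_{j=0}^m(1-\lambda/\overline t_j)^{k_j}$ satisfies $|r(\lambda)|\le1$ and $\lambda|r(\lambda)|\le\overline t_m$ on the spectrum of $BB^*$.*

PROOF. On $[0,\overline t_m]$, all factors lie in $[0,1]$. Let $\lambda\in[\underline t_i,\overline t_i]$ with $i<m$. Then $|1-\lambda/\overline t_j|$ is at most $1$ for $j<i$, at most $e^{-P_i}$ for $j=i$, and at most $\overline t_i/\overline t_j$ for $j>i$. By (8),

$$|r(\lambda)|\le\exp\Big(-\sum_{j>i}k_j\log(\overline t_i/\overline t_j)\Big)\le\overline t_m/\overline t_i.\qquad\square$$

The next lemma replaces $x^\dagger$ by an element to which Theorem 1 applies.

**Lemma 4** *Let $T\in\mathcal T_1$ and $\|x^\dagger\|_u\le\rho$. Put*

$$\theta=\frac{\tau-1}2,\qquad\Lambda=\Big(\frac{\gamma\rho}{\theta\delta}\Big)^{\frac1{a+u}},$$

*and let $\bar x$ be the spectral projection of $x^\dagger$ onto $\{L\le\Lambda\}$. Then*

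$$\|x^\dagger-\bar x\|\le\rho\Lambda^{-u},\qquad\|y^\delta-T\bar x\|\le(1+\theta)\delta,$$

*and $\bar x=M^{1/2}B^*v$ for some $v$ with $\|v\|\le\theta\delta\Lambda^b$.*

PROOF. The first estimate is immediate. The second follows from $\|T(x^\dagger-\bar x)\|\le\gamma\rho\Lambda^{-a-u}=\theta\delta$. For $v=W(W^*W)^{-1}H^{-1}L^{-a}\bar x$ we have

$$B^*v=H^{-1/2}L^{-a}\bar x=M^{-1/2}\bar x.$$

Since $H\ge L^{-b}$ and $u\le a+2s$,

$$\|v\|\le\gamma\|\bar x\|_{a+2s}\le\gamma\rho\Lambda^{a+2s-u}=\theta\delta\Lambda^b.\qquad\square$$

We can now state the convergence rate.

**Theorem 2** *Let $s\ge0$, $0<u\le a+2s$ and $Q>1$. The preconditioner (7) has error constant $C\sqrt Q$ on $\mathcal T_1$, where $C$ depends only on $a,s,u,\gamma,\tau$.*

PROOF. Regard $y^\delta$ as data for $\bar\xi=B^*v$ with noise level $(1+\theta)\delta$. Then (3) is the discrepancy principle with parameter $\tau/(1+\theta)>1$. For $e=x_{k_*}^\delta-\bar x$, Theorem 1 and $L^{2s}M\le QI$ give

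$$\|e\|_s\le\sqrt Q\,\|\xi_{k_*}^\delta-\bar\xi\|\le C\sqrt Q\,\delta\Lambda^{a+s}.$$

Moreover, $\|e\|_{-a}\le\gamma\|Te\|\le2\gamma\tau\delta$. Interpolation with $\vartheta=a/(a+s)$ yields

$$\|e\|\le\|e\|_s^{\vartheta}\|e\|_{-a}^{1-\vartheta}\le C\sqrt Q\,\delta\Lambda^a.$$

Both $\delta\Lambda^a$ and $\rho\Lambda^{-u}$ are constant multiples of $\rho^{a/(a+u)}\delta^{u/(a+u)}$. □

**Remark 2** The method converges for every $x^\dagger\in\mathcal X$. Fix $\varepsilon>0$ and use $\Lambda=(\varepsilon/\delta)^{1/a}$ in the construction of Lemma 4. For small $\delta$,

$$\|T(x^\dagger-\bar x)\|\le\gamma\Lambda^{-a}\|x^\dagger-\bar x\|\le\theta\delta,\qquad\|v\|\le\gamma\|x^\dagger\|\,\delta\Lambda^b/\varepsilon.$$

The preceding proof then gives $\limsup_{\delta\to0}\|x_{k_*}^\delta-x^\dagger\|\le C\varepsilon^{1-\vartheta/2}$, with $C$ independent of $\varepsilon$.

The main result of this section concerns the stopping index.

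**Theorem 3** *Let $s\ge0$, $0<u\le a+2s$, $Q>1$, $\|x^\dagger\|_u\le\rho$ and $0<\delta\le\rho$. Let Algorithm 1 be run with the preconditioner (7).*

*(a) If $T\in\mathcal T_1$, then*

$$k_*\le C\Big(\frac\rho\delta\Big)^{\eta},\qquad\eta=\frac{2(a+s)}{a+u}\cdot\frac{\log(2+8\gamma^4\log Q)}{\log Q}.$$

*(b) If $T\in\mathcal T_2$, then*

$$k_*\le C\exp\big(C\sqrt{\log(\rho/\delta)}\big).$$

*The constants depend only on $a,s,u,\gamma,\tau,Q$ and, in (b), on $\kappa,\beta$.*

PROOF. Let $m\ge0$ be the smallest index with $\overline t_m\le\Lambda^{-b}$. In both cases

$$m\le C+\frac b{a+u}\,\frac{\log(\rho/\delta)}{\log Q}. \tag{9}$$

Since $T\bar x=BB^*v$, the polynomial of Lemma 3 satisfies

$$\|r(BB^*)y^\delta\|\le(1+\theta)\delta+\overline t_m\|v\|\le(1+2\theta)\delta=\tau\delta.$$

By (5), $k_*\le k_0+\dots+k_m$ whenever (8) holds.

(a) Here $P_i\ge\gamma^{-4}$. Take $h=\lceil1+8\gamma^4\log Q\rceil\ge2$ and $k_j=h^{m-j}$. The right-hand side of (8) is at most

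$$2k_i\log Q\sum_{l\ge1}lh^{-l}\le\frac{8k_i\log Q}h\le\gamma^{-4}k_i.$$

Hence $k_*\le2h^m$, and (9) gives the assertion.

(b) The numbers $P_i$ are positive and increasing, and $P_i\ge-\log(2\omega_i)$. Therefore $P_i\ge c(i+1)$ for some $c>0$. Also, $\log(\overline t_i/\overline t_j)\le2(j-i)\log Q$ for $j>i$. Take

$$k_j=\big\lceil\exp\big(h(\sqrt{m+1}-\sqrt{j+1})\big)\big\rceil.$$

Then (8) holds provided that, for all $n\ge1$,

$$8\log Q\sum_{l\ge1}l\,e^{-h(\sqrt{n+l}-\sqrt n)}\le cn. \tag{10}$$

Since $\sqrt{n+l}-\sqrt n\ge l/(3\sqrt{\max(n,l)})$, the sum is at most

$$\sum_{l\ge1}le^{-hl/(3\sqrt n)}+\sum_{l\ge1}le^{-h\sqrt l/3}\le\frac{9n}{h^2}+\sum_{l\ge1}le^{-h\sqrt l/3}.$$

The last series tends to zero as $h\to\infty$. Thus (10) holds for a large $h$ independent of $n$ and $m$. We obtain $k_*\le2(m+1)e^{h\sqrt{m+1}}$, and (9) completes the proof. □

**Remark 3** In (a), $\eta\to0$ as $Q\to\infty$ for every fixed $s$. Any prescribed finite range of smoothness can therefore be combined with any positive exponent. With the powers in Remark 1, by contrast, the exponent is reduced only by shrinking the range $u\le a+2s$. In (b), every $Q>1$ is allowed, so for $s=0$ the preconditioner can be arbitrarily close to the identity.

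## 4 Lower bounds for arbitrary fixed preconditioners

For the lower bounds we require a growth condition.

**Assumption 2** *We have $\mathcal Y=\mathcal X$, and $L$ has an orthonormal basis of eigenvectors $e_n$ with nondecreasing eigenvalues $l_n$ satisfying*

$$c_0^{-1}n^{1/d}\le l_n\le c_0n^{1/d}.$$

Put $G=L^{-a}$, which belongs to $\mathcal T_2$, and let $M$ be any preconditioner. The operator $A=GMG$ is compact, selfadjoint and positive definite. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its eigenvalues and $(\psi_n)$ a corresponding orthonormal basis. Then $\psi_n\in\mathcal X_a$ and $MG\psi_n=\lambda_nL^a\psi_n$.

We first show that the optimal rate forces $\lambda_n$ to decay on every range of indices.

**Lemma 5** *Let Assumption 2 hold, and let $M$ have error constant $F\ge1$ on $\{G\}$. Then*

$$\|\psi_n\|_a\le C_1Fn^{a/d},\qquad\lambda_{n'}\le C_1F(n/n')^{a/d}\lambda_n\quad(n'\ge n), \tag{11}$$

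*where $C_1\ge1$ depends only on $a,d,c_0,\tau$.*

PROOF. Let $q\ge n$. Choose $x^\dagger\in\operatorname{span}(e_1,\dots,e_{n+1})$ such that $y=Gx^\dagger$ is a unit vector orthogonal to $\psi_1,\dots,\psi_{n-1}$ and to $\psi_q$. Then $\|x^\dagger\|_u\le l_{n+1}^{a+u}$.

Consider $T=G$ and the data $y^\pm=y\pm\tau^{-1}\psi_q$. They have the same norm $\nu\in(1,\sqrt2)$. They also have the same spectral measure with respect to $A$, and it is supported in $(0,\lambda_n]$. The first iterates are therefore

$$x_1^\pm=\alpha MGy^\pm,\qquad\alpha=\frac{\langle Ay^\pm,y^\pm\rangle}{\|Ay^\pm\|^2}\ge\frac1{\lambda_n},$$

and their residuals have a common norm $\nu_1<\nu$.

Choose $\delta$ with $\max(1,\nu_1)\le\tau\delta<\nu$. Both data satisfy (2), and both runs stop at $k_*=1$. By (6),

$$\frac{2\alpha\lambda_q}\tau\|\psi_q\|_a=\|x_1^+-x_1^-\|\le2\sqrt2\,F\,l_{n+1}^a.$$

Consequently,

$$\lambda_q\|\psi_q\|_a\le CFn^{a/d}\lambda_n\qquad(q\ge n). \tag{12}$$

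The case $q=n$ is the first assertion.

The second assertion is trivial for $n'<2n$. Otherwise let $p=n'-n+1\ge n'/2$. The numbers $\pi_j=\sum_{q=n}^{n'}\langle\psi_q,e_j\rangle^2$ lie in $[0,1]$ and sum to $p$, so

$$\sum_{q=n}^{n'}\|\psi_q\|_a^2=\sum_j\pi_jl_j^{2a}\ge\sum_{j\le p}l_j^{2a}.$$

Hence $\|\psi_q\|_a\ge c(n')^{a/d}$ for some $q\in[n,n']$. Insert this into (12) and use $\lambda_{n'}\le\lambda_q$. □

The second ingredient counts zeros, in the manner of the classical minimum modulus estimates for entire functions. Let $r$ be a polynomial of degree at most $k$ with $r(0)=1$, and let $z_i$ be the moduli of its zeros, counted with multiplicity. Define the nondecreasing functions

$$U(t)=\sum_i\log_+(t/z_i),\qquad S(t)=\sum_i\min(1,t/z_i)\le k.$$

**Lemma 6**

*(a) If $|r(\lambda)|\le1/2$ for some $0<\lambda\le t$, then $S(t)\ge1/2$.*

*(b) For $0<t_0\le t$,*

$$(1+\log(t/t_0))\,S(t_0)\le U(t)+S(t).$$

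*(c) Let $0<\omega\le1$. Suppose that $|r|\le R$ at $2k$ points of $[t,t']\subset(0,\infty)$ whose logarithms have mutual distances at least $\omega/(2k)$. Then*

$$U(t)\le\log R+2S(t')+P\mu,\qquad P=2\log(5e/\omega),$$

*where $\mu$ is the number of $z_i$ in $[t/2,2t']$.*

PROOF. For $\lambda>0$ we have $|r(\lambda)|\ge\prod_i|1-\lambda/z_i|$.

(a) If $S(t)<1/2$, this product is at least $1-\sum_i\lambda/z_i>1/2$.

(b) With $\ell=\log(t/t_0)$ and $x=t/z_i$, it suffices to show

$$(1+\ell)\min(1,xe^{-\ell})\le\log_+x+\min(1,x).$$

This is clear for $x\le1$ and for $x\ge e^\ell$. In between, it holds because $(1+\log x)/x$ is decreasing.

(c) Put $\chi(x)=-\log(1-e^{-x})$. This function is decreasing and bounded by $\log(1+1/x)$. At each of the given points $\lambda$,

$$U(t)\le U(\lambda)\le\log R+\sum_i\chi(|\log(\lambda/z_i)|). \tag{13}$$

Each $\log z_i$ is at distance less than $\omega/(4k)$ from the logarithm of at most one point. Select $k$ points that are not this close to any $\log z_i$, and average (13) over them.

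On either side of a fixed $z_i$, the $j$th nearest selected point has logarithmic distance at least $j\omega/(4k)$. The averaged contribution of $z_i$ is thus at most

$$\frac2k\sum_{j=1}^k\log\frac{5k}{j\omega}\le P.$$

We use this bound for $z_i\in[t/2,2t']$. The contribution is at most $\log2$ if $z_i<t/2$, and at most $2t'/z_i$ if $z_i>2t'$. These remaining contributions sum to at most $2S(t')$. □

The two lemmas lead to the lower bounds.

**Theorem 4** *Let Assumption 2 hold and let $u>0$. There are constants $c>0$ and $F_0\ge16$, depending only on $a,u,d,c_0,\gamma,\tau$, with the following property. If a preconditioner $M$ has error constant $F\ge F_0$ on $\{L^{-a}\}$, then for all sufficiently small $\delta$:*

*(a)*

$$\log k_M(\delta;\mathcal T_1)\ge c\,\frac{\log\log F}{\log F}\,\log\frac1\delta;$$

*(b) with a constant $c'>0$ that may also depend on $F$,*

$$\log k_M(\delta;\mathcal T_2)\ge c'\sqrt{\log(1/\delta)}.$$

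The condition $F\ge F_0$ excludes no order-optimal preconditioner, since an error constant can always be enlarged.

PROOF. Let $N$ be the largest integer with $l_{N+1}^{-(a+u)}\ge2\tau\delta$. Then $N$ is of order $\delta^{-d/(a+u)}$. Let $k\ge1$ denote the worst-case stopping index for the class in question. We may assume

$$k\le N^\varepsilon,\qquad\varepsilon=\tfrac18\min(1,a/d),$$

since otherwise both assertions hold. Set

$$\begin{aligned}
\Theta&=F, &\omega&=\min(1,2\log\gamma)&&\text{in case (a)},\\
\Theta&=16, &\omega&=N^{-2-a/d}&&\text{in case (b)}.
\end{aligned}$$

*Step 1: the operator.* Let $D=\lceil(C_1F\Theta)^{d/a}\rceil$. By (11), $\lambda_{Dn}\le\lambda_n/\Theta$ for all $n$. Put $n_j=2k(2D)^j$, and let $m$ be the largest integer with $2n_m\le\sqrt N$. For large $N$,

$$\frac{\log N}{4\log(2D)}\le m\le\log N. \tag{14}$$

Consider the disjoint blocks $I_j=\{n_j+1,\dots,n_j+2k\}$, $0\le j\le m$. Define $W\psi_n=w_n\psi_n$, where

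$$w_{n_j+i}^2=\exp\Big(\frac{\omega(2k-i)}{2k}\Big),\qquad1\le i\le2k,$$

and $w_n=1$ outside the blocks, with all $w_n>0$. Then $T=WG$ belongs to $\mathcal T_1$. In case (b), the first estimate in (11) gives, for large $N$,

$$\|(W^2-I)x\|_\kappa\le2\omega\sum_{n\le N}\|\psi_n\|_a\|x\|\le2C_1FN^{-1}\|x\|\le\beta\|x\|.$$

Thus $T\in\mathcal T_2$ in that case.

The eigenvalues of $TMT^*=WAW$ are $w_n^2\lambda_n$. Those with $n\in I_j$ have logarithmic distances at least $\omega/(2k)$ and lie in

$$[t_j,t_j']:=[\lambda_{2n_j},\,e\lambda_{n_j}].$$

Since $n_{j+h}\ge2n_jD^h$ for $h\ge1$,

$$t_{j+h}'\le e\,\Theta^{-h}t_j. \tag{15}$$

As $\Theta\ge16>4e$, the intervals $[t_j/2,2t_j']$ are disjoint.

*Step 2: the data.* Choose $x^\dagger\in\operatorname{span}(e_1,\dots,e_{N+1})$ with $\|x^\dagger\|_u=1$ such that $y=Gx^\dagger$ is orthogonal to $\psi_1,\dots,\psi_N$. Then $Tx^\dagger=y$ and $\|y\|\ge2\tau\delta$. Let

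$$y^\delta=y+\frac\delta{\sqrt{2k(m+1)}}\sum_{j=0}^m\sum_{n\in I_j}\psi_n.$$

By the definition of $k$ and by (5), there is a polynomial $r$ of degree at most $k$ with $r(0)=1$ and $\|r(WAW)y^\delta\|\le\tau\delta$. Signal and noise involve different eigenvectors, which has two consequences.

First, $|r(\lambda_n)|\le1/2$ for some $n>N$. Lemma 6(a) gives

$$S(\lambda_{N+1})\ge1/2. \tag{16}$$

Second, $|r|\le R:=\tau\sqrt{2k(m+1)}$ at all eigenvalues belonging to the blocks.

*Step 3: a recursion for the zeros.* Write $S_j=S(t_j')$, and let $\mu_j$ count the $z_i$ in $[t_j/2,2t_j']$. By Lemma 6(c),

$$U(t_j)+S(t_j)\le\log R+3S_j+P\mu_j. \tag{17}$$

From (11) and $2n_j\le\sqrt N$, we obtain for large $N$

$$\frac{t_j}{\lambda_{N+1}}\ge\frac{N^{a/(2d)}}{C_1F}\ge R^4,$$

because $R^4=O(N^{a/(4d)}\log^2N)$. By Lemma 6(b) and (16), the left-hand side of (17) is at least $2\log R$. Absorbing the term $\log R$, we get

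$$U(t_j)+S(t_j)\le6S_j+2P\mu_j.$$

Another application of Lemma 6(b), now with (15), gives

$$h\log\Theta\cdot S_{j+h}\le6S_j+2P\mu_j,\qquad0\le j<j+h\le m. \tag{18}$$

Every $z_i\le2t_j'$ contributes at least $1/2$ to $S_j$. By disjointness and (16), we therefore also have

$$\sum_{i\ge j}\mu_i\le2S_j,\qquad k\ge S_0\ge\dots\ge S_m\ge\tfrac12. \tag{19}$$

*Step 4: proof of (a).* Here $P$ depends only on $\gamma$. Choose $F_0$ with $\log F_0\ge(6+4P)^2$. Then (18) with $h=1$ and (19) imply

$$S_j\ge\frac{\log F}{6+4P}\,S_{j+1}\ge\sqrt{\log F}\;S_{j+1}.$$

Hence $k\ge\frac12(\log F)^{m/2}$. Since $\log(2D)\le C\log F$, assertion (a) follows from (14).

*Step 5: proof of (b).* Here $P=O(\log N)$. Apply (18) to the pairs of indices $(i,j+h)$ for $i=j,\dots,j+h-1$, and add the results. With $\log\Theta\ge2$ and (19), this gives

$$h^2S_{j+h}\le(6h+4P)S_j.$$

For $h=\lceil24+4\sqrt P\,\rceil$, it follows that $S_j\ge2S_{j+h}$. Therefore $k\ge2^{\lfloor m/h\rfloor-1}$. Since $h=O(\sqrt{\log N})$ and $D$ does not depend on $N$, assertion (b) follows from (14). □

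Together with Section 3, this determines the cost of the best fixed preconditioner.

**Corollary 1** *Let Assumption 2 hold and let $u>0$.*

*(a) Define*

$$\eta_*(F)=\inf_M\ \limsup_{\delta\to0}\frac{\log k_M(\delta;\mathcal T_1)}{\log(1/\delta)},$$

*where $M$ ranges over all preconditioners with error constant $F$ on $\mathcal T_1$. There are constants $c,C>0$ such that, for all sufficiently large $F$,*

$$c\,\frac{\log\log F}{\log F}\le\eta_*(F)\le C\,\frac{\log\log F}{\log F}.$$

*(b) Every preconditioner with a finite error constant on $\mathcal T_2$ satisfies*

$$\liminf_{\delta\to0}\frac{\log k_M(\delta;\mathcal T_2)}{\sqrt{\log(1/\delta)}}>0.$$

*For the preconditioners (7) with $a+2s\ge u$, both the error constant and the corresponding upper limit are finite.*

PROOF. The lower bounds are those of Theorem 4. The upper bounds follow from Theorems 2 and 3. For (a), take $s=u/2$ and $Q=(F/C)^2$, with $C$ from Theorem 2. □

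In particular, on $\mathcal T_1$ the infimum of the exponents of order-optimal fixed preconditioners is zero, and it is not attained.

**Remark 4** The gain depends on the use of spectral gaps. Suppose that the residual polynomials of a method are bounded by a fixed $R$ on all of $[0,\lambda_1]$, as for the semi-iterative methods in [3]. Take $T=G$ and the exact data $y$ from Step 2. By Markov's inequality, (3) requires

$$k^2\ge\frac{\lambda_1}{4R\lambda_{N+1}}.$$

Since $\lambda_{N+1}\le\|MG\|\,l_{N+1}^{-a}$, such a method needs at least $c\,\delta^{-a/(2(a+u))}$ steps in the worst case, for any fixed preconditioner.

**Remark 5** Theorem 4 is a worst-case statement, and the operator in its proof depends on $\delta$. It also concerns fixed preconditioners only. Under (L1), the operators $T^*T+\alpha I$ and $L^{-2a}+\alpha I$ are spectrally equivalent, uniformly in $\alpha>0$. With a preconditioner that depends on $\alpha$, each Tikhonov system can therefore be solved in a number of steps that is logarithmic in the accuracy. Theorem 4 shows that no order-optimal fixed preconditioner gives Algorithm 1 even a polylogarithmic bound.

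## 5 Examples

We verify Assumption 1 for two problems treated in [4]. The statements are asymptotic, and we report no numerical tests. Small exponents in Theorem 3(a) require large values of $Q$.

**Example 1 (An elliptic source problem)**

Let $\Omega=(0,1)^d$ and $\mathcal X=\mathcal Y=L_2(\Omega)$. Let $Tf=z$ be the solution of

$$-\nabla\cdot(q\nabla z)+p\cdot\nabla z+cz=f,\qquad z|_{\partial\Omega}=0.$$

We assume that the coefficients are smooth on $\overline\Omega$, that $q>0$, and that the problem is uniquely solvable. Take $L=(-\Delta)^{1/2}$ with Dirichlet conditions. Then Assumption 2 holds, and (7) is diagonal in the sine basis.

By $H^2$-regularity on convex domains [7], $T^*$ is an isomorphism from $L_2$ onto $H^2\cap H_0^1=\mathcal X_2$. This gives (L1) with $a=2$.

If $q=1$, condition (L2) holds as well. With $V=p\cdot\nabla+c$, we have $W=I-TV$, and hence

$$K=-TV-V^*T^*+V^*T^*TV.$$

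The operator $TV$ maps $L_2$ boundedly into $H_0^1$, and $V^*T^*$ maps $L_2$ boundedly into $H^1$. Since $H^1\subset H^{1/4}=\mathcal X_{1/4}$, we obtain (L2) with $\kappa=1/4$.

For $d=2$ and the piecewise constant source of [4, Example 1], one has $x^\dagger\in\mathcal X_u$ for all $u<1/2$. The limiting bounds given there are $O(\delta^{-2/5})$ steps without preconditioning and $O(\delta^{-4/15})$ steps with $s=-1$. For $q=1$, Theorems 2 and 3(b) give the rate $O(\delta^{u/(2+u)})$ after $\exp(O(\sqrt{\log(1/\delta)}))$ steps, with $s=0$ and any $Q>1$. For variable $q$, Theorem 3(a) gives any positive exponent.

**Example 2 (Abel's integral equation)**

On $L_2(0,1)$, let

$$(Tx)(t)=\frac1{\sqrt\pi}\int_0^t\frac{x(\xi)}{\sqrt{t-\xi}}\,d\xi.$$

Let $L$ have eigenvalues $l_n=(n-\frac12)\pi$ and eigenfunctions $\sqrt2\cos(l_nt)$. Then

$$\mathcal X_1=\{x\in H^1:x(1)=0\},\qquad\|Lx\|=\|x'\|.$$

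The operator $J=-d/dt$ with this domain is maximal accretive, and $T^*=J^{-1/2}$. By Kato's theorem [11], two maximal accretive operators with the same domain and $\|Jx\|=\|Lx\|$ have square roots with the same domain and equivalent norms. Hence $T^*$ is an isomorphism onto $\mathcal X_{1/2}$, and (L1) holds with $a=1/2$.

For every $u>0$ and $\eta>0$, a suitable preconditioner (7) therefore yields the error $O(\delta^{2u/(2u+1)})$ on $\mathcal X_u$ after $O(\delta^{-\eta})$ iterations.

## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.

[2] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[3] H. Egger. Semi-iterative regularization in Hilbert scales. *SIAM J. Numer. Anal.*, 44:66–81, 2006.

[4] H. Egger. Preconditioning CGNE-iterations for inverse problems. Preprint, SFB F013, Linz. Journal version: *Numer. Linear Algebra Appl.*, 14:183–196, 2007. Numbered statements refer to the preprint.

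[5] H. Egger and A. Neubauer. Preconditioning Landweber iteration in Hilbert scales. *Numer. Math.*, 101:643–662, 2005.

[6] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[7] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston, 1985.

[8] M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, Harlow, 1995.

[9] M. Hanke, J. Nagy, and R. Plemmons. Preconditioned iterative regularization for ill-posed problems. In L. Reichel, A. Ruttan, and R. S. Varga, editors, *Numerical Linear Algebra*, pages 141–163. de Gruyter, Berlin, 1993.

[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[11] T. Kato. A generalization of the Heinz inequality. *Proc. Japan Acad.*, 37:305–308, 1961.

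[12] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In *Proceedings of the 35th Conference on Learning Theory*, 2022.

[13] F. Natterer. Error bounds for Tikhonov regularization in Hilbert scales. *Appl. Anal.*, 18:29–37, 1984.

[14] A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 26(2):7–16, 1986.
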